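\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\usepackage{booktabs}
\usepackage[colorlinks, allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\DeclareMathOperator{\diag}{diag}

\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{assum}{Assumption}

\title{\LARGE \bf Stability of Saddle Points under Generalised Extra Gradient Methods: A Proof by Partial Fractions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Farzin, Pun, Braun and Shames proved, with the help of computer algebra, that saddle points with invertible Hessian are asymptotically stable under the generalised extra-gradient (GEG) algorithm. This paper gives a short proof by hand for their whole range of step-sizes. The decisive inequality is read off from the identity $1/(\mu(1-\mu))=1/\mu+1/(1-\mu)$, in which the saddle point property controls the first term and the step-size bound controls the second. Two examples show that the ranges obtained for the ratio of the step-sizes cannot be enlarged.
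\end{abstract}

\section{Introduction}
Consider the min-max problem
\begin{equation}\label{eq:minmax}
\min_{x\in\R^n}\;\max_{y\in\R^m}\;f(x,y)
\end{equation}
for a smooth function $f$ that need not be convex in $x$ or concave in $y$. A basic requirement on an algorithm for \eqref{eq:minmax} is that it converges when started near a saddle point. Gradient descent ascent fails this test already for $f(x,y)=xy$ \cite{daskalakis}. The extra-gradient (EG) method of Korpelevich \cite{korpelevich} repairs the failure by evaluating the gradient at an extrapolated point. Versions with a separate timescale for each player \cite{chae}, or with a shorter update step \cite{diakonikolas}, are instances of the \emph{Generalised Extra Gradient} algorithm
\begin{equation}\tag{GEG}\label{GEG}
\begin{aligned}
\hat x_k&=x_k-\tfrac{\eta}{\tau}\nabla_x f(x_k,y_k)\\
\hat y_k&=y_k+\eta\nabla_y f(x_k,y_k)\\
x_{k+1}&=x_k-\tfrac{\gamma\eta}{\tau}\nabla_x f(\hat x_k,\hat y_k)\\
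y_{k+1}&=y_k+\gamma\eta\nabla_y f(\hat x_k,\hat y_k)
\end{aligned}
\end{equation}
of Farzin, Pun, Braun and Shames \cite{farzin}, where $\eta,\tau,\gamma>0$.

Suppose that $\nabla f$ is $L$-Lipschitz and $\eta<\min\{1,\tau\}/L$. Their main theorem \cite[Thm.~4]{farzin} states that every saddle point with invertible Hessian is asymptotically stable for $\gamma\le1$. A companion result \cite[Thm.~3]{farzin} allows $\gamma<8$ when the relevant spectrum is real. The proof of the main theorem locates the spectrum by a similarity transformation and Ky Fan's inequality. It then writes the squared modulus of an eigenvalue of the Jacobian as a polynomial in three real variables. One Mathematica computation bounds this polynomial by one, and a second excludes equality.

Spectral analyses of EG precede \cite{farzin}; see Table~\ref{tab:ranges}. Azizian et al.\ \cite{azizian} obtain local rates for small steps by comparison with the proximal point method. Zhang, Poupart and Yu \cite{zhang} prove the case $\tau=\gamma=1$, and show separately that a longer extrapolation step improves stability. Chae, Kim and Kim \cite[Prop.~5.5]{chae} describe the stability region for $\gamma=1$ in Cartesian coordinates. A second line of work estimates the distance to a solution under monotonicity or a relaxation of it \cite{korpelevich,gorbunov,pethick}; it is discussed in Remark~\ref{rem:compare}.

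\begin{table}[htb]
\centering
\begin{tabular}{c|c|c}
\toprule
Result & Ratios & Step-size\\
\midrule
\cite[Sec.~5]{azizian} & $\tau=\gamma=1$ & $\eta L\le 1/4$\\
\cite[Thm.~5.6]{zhang} & $\tau=\gamma=1$ & $\eta L<1$\\
\cite[Thm.~4]{farzin} & $\tau>0$, $0<\gamma\le1$ & $\eta L<\min\{1,\tau\}$\\
\bottomrule
\end{tabular}
\caption{Known stability ranges, expressed in terms of $L$.}
\label{tab:ranges}
\end{table}

This paper proves both theorems of \cite{farzin} without expanding that polynomial. The eigenvalues of the Jacobian have the form $\lambda=1-\gamma\mu(1-\mu)$, so that
\begin{equation}\label{eq:idea}
\frac{\gamma}{1-\lambda}=\frac1\mu+\frac1{1-\mu}.
\end{equation}
The first term on the right has real part at least $0$, by the saddle point property. The second has real part greater than $1/2$, by the step-size bound. The desired inequality $|\lambda|<1$ says precisely that the left side has real part greater than $\gamma/2$. For $\gamma\le 1$ it therefore follows by adding the two bounds. The contribution is this derivation; the stability statements themselves belong to the works above.

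\textit{Outline:} Section~\ref{sec:pre} fixes the setting, and Section~\ref{sec:main} contains the proof. Section~\ref{sec:ex} treats two extremal examples, and Section~\ref{sec:conc} concludes.

\textit{Notation:} We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\sigma(\cdot)$ and $\rho(\cdot)$ for the spectrum and the spectral radius. The real part is $\Re(\cdot)$, the imaginary unit is $\jmath$, and $v^{\mathsf H}$ is the conjugate transpose of $v$. The symbols $\succeq$ and $\preceq$ refer to the semidefinite order.

\section{Preliminaries \& Problem Formulation}\label{sec:pre}
With $z=(x,y)$ and
\[
\Lambda_\tau=\begin{bmatrix}\frac1\tau I&0\\0&I\end{bmatrix},\qquad
F(z)=\begin{bmatrix}\nabla_x f(z)\\-\nabla_y f(z)\end{bmatrix},
\]
algorithm \eqref{GEG} is the discrete-time system
\begin{equation}\label{eq:w}
z_{k+1}=w(z_k)=z_k-\gamma\eta\Lambda_\tau F\big(z_k-\eta\Lambda_\tau F(z_k)\big).
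\end{equation}

\begin{definition}
An equilibrium $z^\ast=w(z^\ast)$ is asymptotically stable if for every $\varepsilon>0$ there is $\delta>0$ such that $\|z_0-z^\ast\|\le\delta$ implies both $\|z_k-z^\ast\|\le\varepsilon$ for all $k$ and $z_k\to z^\ast$.
\end{definition}

As in \cite{farzin}, stability is decided by the textbook linearisation criterion; see, e.g., \cite[Thm.~8.7]{hespanha} for $C^2$ maps. The standard proof for $C^1$ maps is recalled in the Appendix.

\begin{theorem}\label{thm:lin}
Let $z^\ast$ be an equilibrium of a $C^1$ map $w$, with Jacobian $J$ at $z^\ast$. If $\rho(J)<1$, then $z^\ast$ is asymptotically stable.
\end{theorem}

\begin{definition}
A point $z^\ast=(x^\ast,y^\ast)$ is a (local) saddle point of $f$ if $f(x^\ast,y)\le f(x^\ast,y^\ast)\le f(x,y^\ast)$ for all $(x,y)$ near $z^\ast$.
\end{definition}

Thus $x^\ast$ locally minimises $f(\cdot,y^\ast)$ and $y^\ast$ locally maximises $f(x^\ast,\cdot)$. For a $C^2$ function, the necessary conditions for a local extremum give
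\begin{equation}\label{eq:nec}
F(z^\ast)=0,\quad \nabla^2_{xx}f(z^\ast)\succeq0,\quad \nabla^2_{yy}f(z^\ast)\preceq0 .
\end{equation}

We fix a saddle point $z^\ast$ and make two assumptions.

\begin{assum}\label{as:inv}
The function $f$ is $C^2$ and $\nabla^2f(z^\ast)$ is invertible.
\end{assum}

\begin{assum}\label{as:L}
The constant $L>0$ satisfies $\|\nabla^2f(z^\ast)\|\le L$.
\end{assum}

In \cite{farzin}, $f$ is $C^3$, its Hessian is invertible at saddle points, and its gradient is globally $L$-Lipschitz. Under those hypotheses both assumptions hold at every saddle point.

\section{Analysis of Generalised Extra-gradient}\label{sec:main}
Let $M$ be the Jacobian of $F$ at $z^\ast$, and let $A$ be its scaled version:
\[
M=\diag(I,-I)\,\nabla^2f(z^\ast),\qquad A=\eta\Lambda_\tau M .
\]
The matrix called $H(z^\ast)$ in \cite{farzin} is $-M$. Two lemmas are proved first, and they are combined in Section~\ref{sec:thm}.

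\subsection{Auxiliary results}
The first lemma places the spectrum of $A$ in a half disc. The sign condition is known \cite[Lem.~5.5]{zhang}, \cite[Lem.~2]{farzin}; here it comes directly from the eigenvalue equation.

\begin{lemma}\label{lem:spec}
Let Assumptions~\ref{as:inv} and~\ref{as:L} hold at the saddle point $z^\ast$, let $\tau>0$ and $0<\eta<\min\{1,\tau\}/L$. Then every $\mu\in\sigma(A)$ satisfies $0<|\mu|<1$ and $\Re(\mu)\ge0$.
\end{lemma}

\begin{proof}
The matrix $A$ is invertible and $\|A\|\le\eta L/\min\{1,\tau\}<1$, so $0<|\mu|<1$. If $Av=\mu v$ with $v\ne0$, then
\[
\mu\; v^{\mathsf H}\Lambda_\tau^{-1}v=\eta\; v^{\mathsf H}Mv .
\]
The right side has nonnegative real part, because the symmetric part of $M$ is $\diag(\nabla^2_{xx}f(z^\ast),-\nabla^2_{yy}f(z^\ast))\succeq0$ by \eqref{eq:nec}. Since $v^{\mathsf H}\Lambda_\tau^{-1}v>0$, we get $\Re(\mu)\ge0$.
\end{proof}

The second lemma replaces the computer algebra. It uses, once in each direction, the fact that a point is nearer to $c>0$ than to $0$ exactly when it lies to the right of their perpendicular bisector:
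\begin{equation}\label{eq:bis}
|u-c|<|u|\iff\Re(u)>c/2\qquad(u\in\Cx).
\end{equation}

\begin{lemma}\label{lem:key}
Let $0<|\mu|<1$ and $\Re(\mu)\ge0$. If $0<\gamma\le1$, or if $\mu$ is real and $0<\gamma<8$, then $|1-\gamma\mu(1-\mu)|<1$.
\end{lemma}

\begin{proof}
Put
\[
q=\frac1{1-\mu},\qquad s=\frac1{\mu(1-\mu)}=\frac1\mu+q .
\]
Since $|q-1|=|\mu q|<|q|$, \eqref{eq:bis} gives $\Re(q)>1/2$. Adding $\Re(1/\mu)=\Re(\mu)/|\mu|^2\ge0$ yields $\Re(s)>1/2$. If $\mu$ is real, then $0<\mu<1$ and so $s\ge4$. In both cases $\Re(s)>\gamma/2$, and \eqref{eq:bis} gives
\[
|1-\gamma\mu(1-\mu)|=\frac{|s-\gamma|}{|s|}<1. \qedhere
\]
\end{proof}

\subsection{Saddle points are GEG stable}\label{sec:thm}
Case (i) below contains the main theorem \cite[Thm.~4]{farzin}, and case (ii) contains \cite[Thm.~3]{farzin}.

\begin{theorem}\label{thm:main}
Let $z^\ast$ be a saddle point of $f$ at which Assumptions~\ref{as:inv} and~\ref{as:L} hold. Let $\tau>0$ and $0<\eta<\min\{1,\tau\}/L$, and suppose that
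\begin{itemize}
\item[(i)] $0<\gamma\le1$, or
\item[(ii)] $\sigma(\Lambda_\tau M)\subset\R$ and $0<\gamma<8$.
\end{itemize}
Then $z^\ast$ is an asymptotically stable equilibrium of \eqref{eq:w}.
\end{theorem}

\begin{proof}
Since $F(z^\ast)=0$, we have $w(z^\ast)=z^\ast$, and the chain rule gives the Jacobian $J=I-\gamma A(I-A)$. Putting $A$ in triangular form shows that every eigenvalue of $J$ equals $1-\gamma\mu(1-\mu)$ for some $\mu\in\sigma(A)$. Hence $\rho(J)<1$ by Lemmas~\ref{lem:spec} and~\ref{lem:key}, and Theorem~\ref{thm:lin} applies.
\end{proof}

\begin{remark}
Because \eqref{eq:bis} is an equivalence, the argument also gives the exact range of $\gamma>0$. Under the hypotheses of Lemma~\ref{lem:spec}, $\rho(J)<1$ holds if and only if
\begin{equation}\label{eq:exact}
\gamma<2\min_{\mu\in\sigma(A)}\Re\Big(\frac1\mu+\frac1{1-\mu}\Big).
\end{equation}
\end{remark}

\begin{remark}\label{rem:compare}
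Real parts of reciprocal eigenvalues are a known tool for the plain gradient method \cite{gidel}, \cite[Sec.~4]{azizian}. The closest relatives of Lemma~\ref{lem:key} are operator inequalities that descend from Korpelevich's estimate \cite{korpelevich}. Gorbunov, Loizou and Gidel \cite[Lem.~D.1]{gorbunov} show that the EG operator of an affine monotone map is cocoercive, which corresponds to the non-strict bound $\Re(s)\ge1/2$. Pethick et al.\ \cite[Eq.~(3.2)]{pethick}, building on Solodov and Tseng \cite{solodov}, bound the admissible update step by a monotonicity term plus a cocoercivity term. The two fractions in \eqref{eq:idea} are scalar counterparts of those terms.

The hypotheses of these operator results are not among those of Theorem~\ref{thm:main}. For instance, if $f=xy+x^2y$ near the saddle point $0$, then $z^\top F(z)=x^2y$ changes sign in every neighbourhood of $0$, so $F$ is not even locally monotone. The estimates can be adapted to case (i): one rescales by $\Lambda_\tau^{1/2}$, linearises or localises, and then expands and regroups a squared distance. As they use only monotonicity and a norm bound, they do not give case (ii). The partial fraction needs no rescaling and no expansion, and it covers both cases.
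\end{remark}

\section{Examples}\label{sec:ex}
In both examples $L=1$, the origin is a saddle point, and \eqref{eq:w} is linear. Asymptotic stability is then equivalent to $\rho(J)<1$, and hence to \eqref{eq:exact}.

\subsection{GEG applied to $f(x,y)=xy$}
Here $\mu=\pm\jmath\eta/\sqrt\tau$, so $\Re(1/\mu)=0$ and \eqref{eq:exact} reads
\[
\gamma<\frac{2\tau}{\tau+\eta^2}.
\]
For $\tau=1$ the right side tends to $1$ as $\eta\uparrow1$. Every $\gamma>1$ therefore fails for some admissible $\eta$, and the range in case (i) cannot be enlarged.

\subsection{GEG applied to $f(x,y)=(x^2-y^2)/2$}
Take $\tau=1$ and $\eta=1/2$. Then $A=I/2$ and \eqref{eq:exact} reads $\gamma<8$, so the range in case (ii) cannot be enlarged either.

\section{Conclusions and Future Works}\label{sec:conc}
After taking a reciprocal, the stability condition for \eqref{GEG} at a saddle point becomes the sum of two half-plane conditions. This proves the stability theorems of \cite{farzin} at full strength, without Ky Fan's inequality, polynomial optimisation or an analysis of equality cases. It would be interesting to know whether partial fractions also give sharp step-size ranges for methods with several extrapolation steps.

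\begin{thebibliography}{99}

\bibitem{daskalakis}
C.~Daskalakis and I.~Panageas, ``The limit points of (optimistic) gradient descent in min-max optimization,'' in \emph{Advances in Neural Information Processing Systems}, vol.~31, 2018.

\bibitem{korpelevich}
G.~M. Korpelevich, ``Extragradient method for finding saddle points and other problems,'' \emph{Matekon}, vol.~13, no.~4, pp.~35--49, 1977.

\bibitem{chae}
J.~Chae, K.~Kim, and D.~Kim, ``Two-timescale extragradient for finding local minimax points,'' in \emph{ICLR}, 2024. arXiv:2305.16242.

\bibitem{diakonikolas}
J.~Diakonikolas, C.~Daskalakis, and M.~I. Jordan, ``Efficient methods for structured nonconvex-nonconcave min-max optimization,'' in \emph{AISTATS}, pp.~2746--2754, 2021.

\bibitem{farzin}
A.~A. Farzin, Y.-M. Pun, P.~Braun, and I.~Shames, ``Properties of fixed points of generalised extra gradient methods applied to min-max problems,'' arXiv:2504.03069, 2025.

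\bibitem{azizian}
W.~Azizian, I.~Mitliagkas, S.~Lacoste-Julien, and G.~Gidel, ``A tight and unified analysis of gradient-based methods for a whole spectrum of differentiable games,'' in \emph{AISTATS}, pp.~2863--2873, 2020. arXiv:1906.05945.

\bibitem{zhang}
G.~Zhang, P.~Poupart, and Y.~Yu, ``Optimality and stability in non-convex smooth games,'' \emph{Journal of Machine Learning Research}, vol.~23, 2022. arXiv:2002.11875.

\bibitem{gorbunov}
E.~Gorbunov, N.~Loizou, and G.~Gidel, ``Extragradient method: $O(1/K)$ last-iterate convergence for monotone variational inequalities and connections with cocoercivity,'' in \emph{AISTATS}, 2022. arXiv:2110.04261.

\bibitem{pethick}
T.~Pethick, P.~Latafat, P.~Patrinos, O.~Fercoq, and V.~Cevher, ``Escaping limit cycles: Global convergence for constrained nonconvex-nonconcave minimax problems,'' in \emph{ICLR}, 2022. arXiv:2302.09831.

\bibitem{hespanha}
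J.~P. Hespanha, \emph{Linear Systems Theory}. Princeton University Press, 2018.

\bibitem{gidel}
G.~Gidel \emph{et al.}, ``Negative momentum for improved game dynamics,'' in \emph{AISTATS}, 2019.

\bibitem{solodov}
M.~V. Solodov and P.~Tseng, ``Modified projection-type methods for monotone variational inequalities,'' \emph{SIAM Journal on Control and Optimization}, vol.~34, no.~5, pp.~1814--1830, 1996.

\end{thebibliography}

\appendix
\subsection{The standard proof of Theorem~\ref{thm:lin}}
Choose $\rho(J)<r<\theta<1$. The powers of $J/r$ are bounded, so $N(v)=\sup_{k\ge0}r^{-k}\|J^kv\|$ is a norm, and $N(Jv)\le rN(v)$. Since $w(z)-z^\ast=J(z-z^\ast)+o(\|z-z^\ast\|)$, we have $N(w(z)-z^\ast)\le\theta N(z-z^\ast)$ on some $N$-ball centred at $z^\ast$. This ball is invariant, and orbits in it satisfy $N(z_k-z^\ast)\le\theta^kN(z_0-z^\ast)$. Asymptotic stability follows from the equivalence of $N$ and $\|\cdot\|$. \hfill$\square$

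\end{document}
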